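\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sdk}{\mathcal S_{d,k}}
\newcommand{\X}{\mathbf X}
\newcommand{\K}{\mathbf K}
\newcommand{\fR}{\mathfrak R}
\newcommand{\fD}{\mathfrak D}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fS}{\mathfrak S}
\newcommand{\fT}{\mathfrak T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
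\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Regression on the Johnson Graph:\\
Dimension-Free Bounds and Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A response defined on the $k$-subsets of $d$ items has Johnson--Sobolev
smoothness $s$ and is observed with noise at $n$ uniformly drawn subsets.
\citet{Biau2026} compared the minimax risk with the sum of a noise term and a
rank-deficiency term. His bounds differ by a factor that grows like $m^s$, where
$m=\min(k,d-k)$, and he asked whether they can be sharpened. We remove the
dependence on $m$, for every sample size and every signal-to-noise ratio. The
remaining factor is exponential in $s$, and this is necessary: as $m\to\infty$,
the best possible factor is of order $2^{s/2}$. We then determine the minimax
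risk with its exact constant as $d\to\infty$, for fixed $s$ and uniformly in
$k$, $n$, the energy budget, and the noise level. The formula involves the
Marchenko--Pastur law when $m$ grows, a recursion on a Poisson tree when $m$ is
bounded, and occupancy counts when the sample reaches the top interaction
level. A kernel ridge estimator attains all the upper bounds.

\smallskip
\noindent\textbf{Keywords.}
Exact minimax risk; fixed-cardinality subsets; incomplete coverage; Johnson
graph; Marchenko--Pastur law; Pinsker constant; random design; random
hypergraph.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Consider an engineer who must place fifty sensors among one hundred candidate
sites, and who has an accurate but slow simulator for scoring a placement. She
runs it on randomly chosen placements and wishes to predict the score of all
the others. Her inputs are large subsets of a fixed size, and her measurements
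carry very little noise. The error is then caused mainly by the placements that
she did not try. We determine how small this error can be made, both in her
situation and for all other subset sizes and noise levels.

We work in the model of \citet{Biau2026}. Let $\Sdk$ be the family of
$k$-subsets of $[d]=\{1,\ldots,d\}$, with $1\le k\le d-1$, and put
$N=\binom dk$ and $m=\min(k,d-k)$. The data are
\[
  Y_j=f(S_j)+\varepsilon_j,\qquad j=1,\ldots,n,
\]
where the $S_j$ are independent and uniform on $\Sdk$. The errors are i.i.d.,
independent of the $S_j$, centered, and sub-Gaussian with variance proxy
$\sigma^2>0$. The response $f$ has mean zero, and its harmonic components
$P_rf$ of orders $r=1,\ldots,m$ satisfy
\begin{equation}\label{eq:class}
  \sum_{r=1}^m\gamma_r^{\,s}\norm{P_rf}^2\le B,
  \qquad \gamma_r=\frac{r(d-r+1)}d.
\end{equation}
Here $s,B>0$, and $\norm\cdot$ is the $L^2$ norm of the uniform law. We write
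$R_n^\star$ for the minimax value of $\E\norm{\widehat f-f}^2$, the worst case
being taken over $f$ and the noise law.

\paragraph{The gap in the rank-aware bounds.}
Theorem~6.5 of \citet{Biau2026} states that
\begin{equation}\label{eq:biau}
  c\,(\fR+\fD)\le R_n^\star\le C\gamma_m^{\,s}\,(\fR+\fD)
\end{equation}
for universal constants $c,C>0$. The scale $\fR$ accounts for noise, and $\fD$
accounts for the directions that the sampled subsets fail to identify; both are
recalled in Section~\ref{sec:model}. Since $m/2\le\gamma_m\le m$, the two sides
of \eqref{eq:biau} separate as the subsets grow. Whether they can be brought
together is the first open question in that paper.

We prove that, for all values of the parameters,
\[
  R_n^\star\le 36\cdot250^{\,s}\,(\fR+\fD).
\]
Thus $\fR+\fD$ is the minimax rate at every fixed smoothness, with no condition
on $d$, $k$, $n$, or $B/\sigma^2$. The base $250$ is not optimized, but no
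subexponential function of $s$ would do. We show that the worst-case ratio
$R_n^\star/(\fR+\fD)$ has a limit between $\frac12\,2^{s/2}$ and
$8\cdot2^{s/2}$ as $m\to\infty$.

\paragraph{Exact risk and sampling regimes.}
Our second main result gives a deterministic quantity $\fM$ such that, for each
fixed $s$,
\[
  \lim_{d\to\infty}\ \sup_{k,n,B,\sigma^2}
  \left|\frac{R_n^\star}{\fM}-1\right|=0.
\]
The sample size and the noise single out a critical interaction level $D$. If
$D<m$, a least favorable response divides its energy between levels $D$ and
$D+1$. The second part cannot be learned, and it acts as additional noise for
the first. The cost of estimating the first part depends on $q=\binom mD$. It
is described by a recursion on a Poisson tree, which reduces to the
Marchenko--Pastur equation as $q\to\infty$. If $D=m$, the problem is
asymptotically as hard as estimation on the largest centered $L^2$ ball inside
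the class, and $\fM$ is the mean of an explicit function of the occupancy
counts.

For example, let $k=\lfloor d/2\rfloor$, $n=d-1$, and $\sigma^2/B\to0$. Then
\[
  \frac{R_n^\star}B\longrightarrow\frac1{2^{1+s/2}-1}.
\]
For large $s$ this is much greater than $2^{-s}$, the approximation error of
the additive model, although the design identifies all but a vanishing fraction
of the additive directions.

\paragraph{Contributions and scope.}
The dimension-free bound is Theorem~\ref{thm:free}, the exact risk is
Theorem~\ref{thm:exact}, and the sharp order of the factor is
Corollary~\ref{cor:factor}. The lower bound in \eqref{eq:biau} is used as it
stands. As in \citet{Biau2026}, the estimator may depend on $s$, $B$, and
$\sigma^2$.

Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:model} reduces the problem to Gaussian priors,
Section~\ref{sec:free} gives the nonasymptotic bounds, and
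Section~\ref{sec:exact} gives the exact asymptotics. Open questions appear in
Section~\ref{sec:discussion}. All proofs are in the Supplementary Material.

\section{Related work}\label{sec:related}

\paragraph{Regression on discrete domains.}
The closest work is \citet{Biau2026}, to which the model, the two scales, and
the idea of completing the unobserved values are due. Besides \eqref{eq:biau},
it proves that $R_n^\star$ has order $\fR$ when $B/\sigma^2$ is bounded. On the
Boolean cube, \citet{Weinberger2026} determines the sample size at which the
worst low-degree subspace reaches the parametric rate. Our class contains all
interaction orders, and we follow its risk through the whole range of sample
sizes.

\paragraph{Minimax estimation over ellipsoids.}
The use of Gaussian priors to obtain exact constants goes back to
\citet{Pinsker1980}. For general random designs, \citet{PathakEtAl2024}
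characterize the minimax risk, up to a constant, by a supremum of expected
traces. Proposition~\ref{prop:gaussian} is a symmetric version of their
characterization with a constant tending to one. Our main task is to evaluate
this supremum. \citet{WuEtAl2026} obtain a deterministic functional, at the
price of a factor that grows with the signal-to-noise ratio. Exact constants in
high dimension are known for Gaussian designs \citep{Dicker2016} and for
inner-product kernels on the sphere \citep{LuEtAl2024}. Neither setting has the
sparse features and repeated inputs that shape the answer here.

\paragraph{Approximation from random evaluations.}
Applying a Monte Carlo method to the residual of an earlier approximation is an
established technique \citep{WasilkowskiWozniakowski2007}. In the noiseless
case, \citet{Krieg2019} uses it to match the order of regularly decaying
singular values. We apply the same principle to completion, where the target is
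an exponentially small coverage probability. The one-step recursion behind
Proposition~\ref{prop:decay} appears as an approximation to Gaussian-process
learning curves in \citet{SollichHalees2002}. Constant leverage turns it into
an inequality.

\paragraph{Spectra of dense and sparse designs.}
The fact that high-degree components behave like noise is central to
high-dimensional kernel regression
\citep{GhorbaniEtAl2021,Misiakiewicz2022}. Our derivation of the law of
\citet{MarchenkoPastur1967} from a variance bound for quadratic forms follows
\citet{BaiZhou2008}. Limit laws between the Poisson and Marchenko--Pastur laws
are studied by \citet{BenaychCabanal2012}. For bounded $m$ we use the local
method of \citet{BordenaveLelarge2010}; local limits of sparse uniform
hypergraphs are treated by \citet{AdhikariParui2025}. We prove the versions
needed for the Johnson levels.

\section{Model and Gaussian reduction}\label{sec:model}

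\subsection{Harmonic notation and risk scales}

We use the following standard facts
\citep[see][Sections~3--4]{Biau2026}, which come from the theory of the Johnson
scheme \citep{Delsarte1973}. The space $L^2(\Sdk)$ is an orthogonal sum
$V_0\oplus\cdots\oplus V_m$, with projectors $P_r$, where $V_0$ consists of the
constants. The indicators $h_T(S)=\one_{\{T\subseteq S\}}$ with $|T|=r$ form a
basis of $V_0\oplus\cdots\oplus V_r$. With $W_r=V_1\oplus\cdots\oplus V_r$,
\[
  \mu_r:=\dim V_r=\binom dr\frac{d-2r+1}{d-r+1},
  \qquad
  p_r:=\dim W_r=\binom dr-1.
\]
An operator commutes with all permutations of $[d]$ if and only if it is a
linear combination of the $P_r$. Complementation identifies the problems with
parameters $k$ and $d-k$.

Let $S^{i\to j}$ be the set obtained from $S$ by replacing $i\in S$ with
$j\notin S$. For $f\in V_r$ and arbitrary $g$,
\begin{equation}\label{eq:exchange}
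  \sum_{i,j}\{f(S)-f(S^{i\to j})\}=d\gamma_rf(S),
  \qquad
  \Var g(S)\le\frac1{2d}\,\E\sum_{i,j}\{g(S)-g(S^{i\to j})\}^2.
\end{equation}
The second relation is the Poincar\'e inequality given by $\gamma_r\ge1$ for
$r\ge1$.

Let $x_r(S)\in V_r$ represent evaluation at $S$ on $V_r$, and put
$x(S)=\sum_{r=1}^mx_r(S)$. Then
\begin{equation}\label{eq:leverage}
  \norm{x_r(S)}^2=\mu_r\quad\text{for all }S,
  \qquad
  \E[x(S)\otimes x(S)]=I\quad\text{on }W_m.
\end{equation}
The kernel $\kappa_r(S,S')=\inner{x_r(S)}{x_r(S')}/\mu_r$ depends only on
$|S\cap S'|$ and equals one on the diagonal. For independent uniform $S,S'$,
\begin{equation}\label{eq:kernel}
  \E[\kappa_r(S,S')\kappa_{r'}(S,S')]=\one_{\{r=r'\}}/\mu_r.
\end{equation}
We write $\K_r=(\kappa_r(S_i,S_j))_{i,j\le n}$. Let $\X_r:W_r\to\R^n$ be
evaluation at the design points, and let $\X=\X_m$.

Put $a_r=B/\gamma_r^{\,s}$, $a_{m+1}=0$, and $v_r=\sigma^2p_r/n$. Since
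$\gamma_r$ increases and $\gamma_r/r$ decreases, we have $a_1=B$ and
\begin{equation}\label{eq:ratio}
  1\le a_j/a_r\le(r/j)^s,\qquad 1\le j\le r\le m.
\end{equation}
The scales in \eqref{eq:biau} are
\[
  \fR=\max_{1\le r\le m}\min(a_r,v_r),
  \qquad
  \fD=\max_{1\le r\le m}a_r\rho_{r,n},
  \qquad
  \rho_{r,n}=\frac{\E\dim\ker\X_r}{p_r}.
\]
Let $C_n(S)$ be the number of times that $S$ is sampled, and let $M_n$ be the
number of subsets with $C_n(S)=0$. By Proposition~6.3 of \citet{Biau2026},
\begin{equation}\label{eq:rho}
  \rho_{r,n}\ge(1-n/p_r)_+,
  \qquad
  \rho_{m,n}=\E(M_n-1)_+/p_m.
\end{equation}
In particular $\rho_{m,n}\le\E M_n/N\le e^{-n/N}\le p_m/n$, so that
\begin{equation}\label{eq:rho-noise}
  \sigma^2\rho_{m,n}\le v_m.
\end{equation}

\subsection{Invariant Gaussian priors}

The possible values of $(\norm{P_rf}^2)_{1\le r\le m}$ under \eqref{eq:class}
form the simplex
\[
  \Theta=\Bigl\{\tau\in[0,\infty)^m:\sum_{r=1}^m\tau_r/a_r\le1\Bigr\}.
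\]
Every $\tau\in\Theta$ satisfies $\tau_{>J}:=\sum_{r>J}\tau_r\le a_{J+1}$.
Give $f$ the centered Gaussian prior on $W_m$ with covariance
$\Sigma_\tau=\sum_r(\tau_r/\mu_r)P_r$, and let the noise be $N(0,\sigma^2)$.
The posterior mean and covariance are
\[
  \widehat f_\tau=A_\tau\mathbf Y,
  \qquad
  G_n(\tau)=(I-A_\tau\X)\Sigma_\tau,
  \qquad
  A_\tau=\Sigma_\tau\X^*\Bigl(\sigma^2I+\sum_r\tau_r\K_r\Bigr)^{-1}.
\]
Thus $\widehat f_\tau$ is kernel ridge regression with kernel
$\sum_r\tau_r\kappa_r$. Define
\[
  e_n(\tau)=\E\tr G_n(\tau),
  \qquad
  L_n=\max_{\tau\in\Theta}e_n(\tau).
\]
We allow $n=0$, for which $G_0=\Sigma_\tau$ and $L_0=B$.

\begin{proposition}[Gaussian reduction]\label{prop:gaussian}
The function $e_n$ is concave, and
\[
  \frac d{(\sqrt{d+4}+2)^2}\,L_n\le R_n^\star\le L_n.
\]
If $\tau^\star$ maximizes $e_n$ on $\Theta$, the worst-case risk of
$\widehat f_{\tau^\star}$ is at most $L_n$.
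\end{proposition}

All upper bounds below are bounds on $L_n$. They are therefore attained by the
single estimator $\widehat f_{\tau^\star}$, even when their proofs use other
estimators for comparison.

\section{Risk decay, completion, and dimension-free bounds}\label{sec:free}

\subsection{Sequential risk decay}

The risk bound for empirical projection on $W_J$ contains a design term
$Bp_J/n$. The posterior mean does better, because the design fluctuation
created by a new observation is proportional to the current error rather than
to $B$.

\begin{proposition}[Risk decay]\label{prop:decay}
Let $1\le J\le m$ and $y>a_{J+1}$. Then $L_n\le y$ as soon as
\[
  n\ge p_J\Bigl(1-\frac{a_{J+1}}y\Bigr)^{-2}
  \Bigl(\frac{\sigma^2}y+\log_+\frac By\Bigr).
\]
\end{proposition}

The signal strength enters only through a logarithm, and no conditioning of the
Gram matrix is required.

\subsection{Residual completion}

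For $a>0$, define
\begin{equation}\label{eq:Psi}
  \Psi_n(a)=\E\left[\frac{\sum_{S\ne S'}z_Sz_{S'}}{\sum_Sz_S}\right],
  \qquad
  z_S=\Bigl(\frac{p_m}a+\frac{NC_n(S)}{\sigma^2}\Bigr)^{-1},
\end{equation}
where the numerator runs over ordered pairs. This is the Bayes risk for the
isotropic prior $N(0,aI/p_m)$ on $W_m$. It depends on the domain only through
$N$.

\begin{proposition}[Residual completion]\label{prop:completion}
The function $\Psi_n(a)$ is nondecreasing in $a$, and $\Psi_n(a)/a$ is
nonincreasing. For $0\le n_0\le n$ and $j\ge0$,
\begin{gather}
  \Psi_n(a_m)\le L_n\le\Psi_{n-n_0}(L_{n_0}),\label{eq:restart}\\
  a\rho_{m,n}\le\Psi_n(a)\le\min\{a,\ a\rho_{m,n}+8v_m\},\label{eq:Psi-bound}\\
  \Psi_{j+1}(a)\ge
  \Bigl(1-\min\Bigl\{\frac2N,\frac a{\sigma^2p_m}\Bigr\}\Bigr)\Psi_j(a).
  \label{eq:Psi-step}
\end{gather}
\end{proposition}

The factor $\gamma_m^{\,s}$ in \eqref{eq:biau} arises from completing a
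function whose squared norm may be $B$. The upper bound in \eqref{eq:restart}
spends $n_0$ observations on a pilot estimate and completes only its residual,
whose squared norm can be brought down to the order of $a_m$ when the noise is
small. By \eqref{eq:Psi-step}, giving up $N/2$ observations costs a bounded
factor, however small $\rho_{m,n}$ is.

\subsection{Conditioning of identified levels}

When $s$ is very large compared with the sample size, the logarithm in
Proposition~\ref{prop:decay} is too costly. The risk may then be governed by
the rare designs that fail to identify a low level. To compare it with $\fD$,
we use the classical fact that a nonsingular integer matrix has determinant at
least one in absolute value.

\begin{lemma}[Identified levels]\label{lem:integer}
Let $1\le J<m$ and $Q=\binom dJ$. For a given design, let $r$ be the largest
element of $\{1,\ldots,J\}$ for which $\X_r$ is injective, with $r=0$ if there
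is none. Then, for every $\tau\in\Theta$,
\[
  \tr G_n(\tau)\le2Q^{2Q}(a_{r+1}+\sigma^2).
\]
\end{lemma}

The lemma is applied only when $Q\log Q\le s$, where its constant is at most
$2e^{2s}$.

\subsection{A dimension-free minimax characterization}

Let $D_0$ be the smallest $r\le m$ with $p_r\ge2n$, or $D_0=m$ if there is none,
and put
\[
  \fS=\fR+a_{D_0}\rho_{m,n}.
\]

\begin{theorem}[Dimension-free minimax bounds]\label{thm:free}
Let $c$ be the universal constant in \eqref{eq:biau}. For all $d\ge2$,
$1\le k\le d-1$, $n\ge1$, and $s,B,\sigma^2>0$,
\begin{equation}\label{eq:free}
  c\,(\fR+\fD)\le R_n^\star\le36\cdot250^{\,s}\,(\fR+\fD).
\end{equation}
Moreover, $(c/2)\,\fS\le R_n^\star\le C_s\,\fS$, where $C_s$ depends only on
$s$.
\end{theorem}

The second assertion makes the rate explicit. At fixed smoothness, the expected
ranks at the intermediate levels need not be computed, and only the occupancy
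quantity $\rho_{m,n}$ remains.

The proof works at a cutoff $J$ close to $D_0/30$. Lowering the cutoff in this
way multiplies the approximation error by at most $30^s$, while reducing the
dimension to about the fourth root of $\min(n,N)$ or less. This leaves enough
room for either Proposition~\ref{prop:decay} or Lemma~\ref{lem:integer} to
apply, whatever the value of $s$.

\section{The critical level and exact minimax risk}\label{sec:exact}

\subsection{The one-level risk function}

We first describe the Bayes risk for a single harmonic level that has prior
mass $u$, noise variance $w$, and $\alpha$ observations per coefficient.

\begin{definition}[One-level risk]\label{def:psi}
For an integer $q\ge1$ and $\alpha,u,w>0$, let $\psi_{q,\alpha}(u,w)=\E Z$,
where $Z\in[0,u]$ satisfies
\begin{equation}\label{eq:rde}
  Z\overset{\mathrm{law}}=
  \left(\frac1u+\sum_{i=1}^H\frac1{qw+\sum_{j=1}^{q-1}Z_{ij}}\right)^{-1}.
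\end{equation}
Here $H$ is Poisson with mean $q\alpha$, and the $Z_{ij}$ are independent
copies of $Z$, independent of $H$. Let $\psi_{\infty,\alpha}(u,w)$ be the
positive root $z$ of
\begin{equation}\label{eq:mp}
  \frac1z=\frac1u+\frac\alpha{w+z},
  \qquad\text{that is,}\qquad
  z^2+\{w+(\alpha-1)u\}z=uw.
\end{equation}
In both cases, set $\psi_{q,\alpha}(0,w)=0$.
\end{definition}

\begin{lemma}[Properties of the one-level risk]\label{lem:psi}
Equation \eqref{eq:rde} has a unique solution in law. The function
$\psi_{q,\alpha}$ is nondecreasing in each argument and homogeneous of degree
one. It is jointly continuous in
$(q,\alpha,u,w)\in\{1,2,\ldots,\infty\}\times(0,\infty)^3$.
\end{lemma}

The case of growing $m$ rests on the following estimate, which holds for every
value of $k/d$.

\begin{lemma}[Quadratic forms on a Johnson level]\label{lem:quadratic}
If $m\ge2$, $1\le r\le m$, and $A$ is self-adjoint on $V_r$, then
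\[
  \Var\inner{x_r(S)}{Ax_r(S)}
  \le\frac{32\gamma_r^2}m\,\mu_r^2\,\norm A_{\mathrm{op}}^2.
\]
\end{lemma}

For matrices $A\succeq0$ and $\Gamma\succ0$, write
$\df(A,\Gamma)=\tr\{A(A+\Gamma)^{-1}\}$.

\begin{proposition}[One-level limit]\label{prop:level}
Fix $D\ge1$ and $u,w>0$. Let $d\to\infty$ with $m>D$,
$n/p_D\to\alpha\in(0,\infty)$, and $\binom mD\to q\le\infty$. Then
\[
  u-\frac u{\mu_D}\,\E\df(u\K_D,wI)\longrightarrow\psi_{q,\alpha}(u,w).
\]
\end{proposition}

\subsection{Exact asymptotic minimax risk}

Level $r$ can be learned once the sample size is comparable to
\[
  \ell_r=p_r\Bigl(1+\frac{\sigma^2}{a_r}\Bigr).
\]
Define the \emph{critical level} $D$ as the largest $r\le m$ such that
$\ell_r\le n\sqrt d$, with $D=1$ if there is none. Put $q=\binom mD$ and
$\alpha=n/p_D$, and define
\begin{equation}\label{eq:M}
  \fM=
  \begin{cases}
  \displaystyle\max_{0\le t\le1}
  \Bigl\{(1-t)a_{D+1}
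  +\psi_{q,\alpha}\bigl(ta_D,\ \sigma^2+(1-t)a_{D+1}\bigr)\Bigr\},&D<m,\\[2ex]
  \Psi_n(a_m),&D=m.
  \end{cases}
\end{equation}

\begin{theorem}[Exact minimax risk]\label{thm:exact}
For every $s>0$,
\[
  \lim_{d\to\infty}\
  \sup_{\substack{1\le k\le d-1,\ n\ge1\\ B>0,\ \sigma^2>0}}
  \left|\frac{R_n^\star}{\fM}-1\right|=0.
\]
\end{theorem}

In the first line of \eqref{eq:M}, $t$ is the fraction of the budget spent on
level $D$. The remainder buys mass $(1-t)a_{D+1}$ on the next level, and this
mass appears twice, as approximation error and as noise.

The second line remains valid when the risk is driven by very rare coverage
failures. If $n\ge N$ and $v_m=o(a_m\rho_{m,n})$, then $D=m$ eventually, and
\eqref{eq:Psi-bound} gives
\[
  R_n^\star\sim\frac B{\gamma_m^{\,s}}\,\rho_{m,n}.
\]
The corresponding bound for centered completion is $B\rho_{m,n}$
\citep[Proposition~6.4]{Biau2026}, so the whole factor $\gamma_m^{\,s}$ is
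recovered.

\subsection{Growing subsets and the sharp factor}

When $m\to\infty$, the maximization in \eqref{eq:M} can be done explicitly.

\begin{corollary}[Closed form]\label{cor:closed}
Fix $s>0$, and let $m\to\infty$ with $D<m$. Put $\beta=(a_{D+1}/a_D)^{1/2}$.
Uniformly in the other parameters,
\[
  R_n^\star\sim
  \begin{cases}
  \dfrac{\alpha a_{D+1}+(1-\beta)^2\sigma^2}{\alpha-(1-\beta)^2}
  &\text{if }\ \alpha\ge(1-\beta)\Bigl(1+\dfrac{\sigma^2}{\beta a_D}\Bigr),\\[2.5ex]
  \psi_{\infty,\alpha}(a_D,\sigma^2)&\text{otherwise.}
  \end{cases}
\]
\end{corollary}

This formula can fail for bounded $m$. Take pairs, with $k=2$, $n=2(d-1)$, and
$\sigma^2/B\to0$, so that $D=1$ and $q=\alpha=2$. The choice $t=1$ and the
event $H=0$ give $\fM\ge e^{-4}B$, which reflects the items that appear in no
sampled pair. The formula of Corollary~\ref{cor:closed} would give at most
$(2^{1-s}+o(1))B$, a smaller value for $s\ge7$.

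We can now identify the factor that should replace $\gamma_m^{\,s}$ in
\eqref{eq:biau} for large subsets. Let
\[
  \Lambda(s)=\lim_{m_0\to\infty}\
  \sup\Bigl\{\frac{R_n^\star}{\fR+\fD}:
  \ \min(k,d-k)\ge m_0,\ n\ge1,\ B,\sigma^2>0\Bigr\}.
\]

\begin{corollary}[Sharp order of the factor]\label{cor:factor}
For every $s>0$,
\[
  \tfrac12\,2^{s/2}\le\Lambda(s)\le8\cdot2^{s/2}.
\]
In particular, no bound $R_n^\star\le C(\fR+\fD)$ holds with a universal
constant $C$.
\end{corollary}

The lower bound comes from $n=p_1$. The additive design is then square and has
many small nonzero singular values, which its rank does not detect. They
amplify the pairwise component, and the risk has order $\sqrt{a_1a_2}$ while
$\fR+\fD$ has order $a_2$.

\section{Discussion}\label{sec:discussion}

Noise and rank deficiency determine the minimax rate on $\Sdk$ at every fixed
smoothness, whatever the subset size. They do not determine the constant, which
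also depends on the spectrum of the design at the critical level. That spectrum
distinguishes small subsets from large ones.

Several questions remain. The best constant in \eqref{eq:free}, over all
parameters, lies between $\frac12\,2^{s/2}$ and $36\cdot250^s$, and we have
found its order only in the limit $m\to\infty$. For moderate $m$, the bound
\eqref{eq:biau} is still numerically smaller than \eqref{eq:free}.
Theorem~\ref{thm:exact} comes without a rate of convergence. Finally, we have
not studied whether the exact constant can be attained without knowing $s$,
$B$, and $\sigma^2$.

\begin{thebibliography}{99}

\bibitem[Adhikari and Parui(2025)]{AdhikariParui2025}
Adhikari, K. and Parui, S. (2025).
Spectrum and local weak convergence of sparse random uniform hypergraphs.
arXiv:2509.05102.

\bibitem[Bai and Zhou(2008)]{BaiZhou2008}
Bai, Z. and Zhou, W. (2008).
Large sample covariance matrices without independence structures in columns.
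\emph{Statist. Sinica}, 18:425--442.

\bibitem[Benaych-Georges and Cabanal-Duvillard(2012)]{BenaychCabanal2012}
Benaych-Georges, F. and Cabanal-Duvillard, T. (2012).
Marchenko--Pastur theorem and Bercovici--Pata bijections for heavy-tailed or
localized vectors. arXiv:1204.5154.

\bibitem[Biau(2026)]{Biau2026}
Biau, G. (2026).
Nonparametric regression on fixed-cardinality subsets: Minimax risk and
random-design effects. arXiv:2609.15592.

\bibitem[Bordenave and Lelarge(2010)]{BordenaveLelarge2010}
Bordenave, C. and Lelarge, M. (2010).
Resolvent of large random graphs.
\emph{Random Structures Algorithms}, 37:332--352.

\bibitem[Delsarte(1973)]{Delsarte1973}
Delsarte, P. (1973).
\emph{An Algebraic Approach to the Association Schemes of Coding Theory}.
Philips Research Reports Supplements, 10.

\bibitem[Dicker(2016)]{Dicker2016}
Dicker, L.~H. (2016).
Ridge regression and asymptotic minimax estimation over spheres of growing
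dimension. \emph{Bernoulli}, 22:1--37.

\bibitem[Ghorbani et~al.(2021)]{GhorbaniEtAl2021}
Ghorbani, B., Mei, S., Misiakiewicz, T., and Montanari, A. (2021).
Linearized two-layers neural networks in high dimension.
\emph{Ann. Statist.}, 49:1029--1054.

\bibitem[Gill and Levit(1995)]{GillLevit1995}
Gill, R.~D. and Levit, B.~Y. (1995).
Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound.
\emph{Bernoulli}, 1:59--79.

\bibitem[Krieg(2019)]{Krieg2019}
Krieg, D. (2019).
Optimal Monte Carlo methods for $L^2$-approximation.
\emph{Constr. Approx.}, 49:385--403.

\bibitem[Lu et~al.(2024)]{LuEtAl2024}
Lu, W., Ding, J., Zhang, H., and Lin, Q. (2024).
On the Pinsker bound of inner product kernel regression in large dimensions.
arXiv:2409.00915.

\bibitem[Marchenko and Pastur(1967)]{MarchenkoPastur1967}
Marchenko, V.~A. and Pastur, L.~A. (1967).
Distribution of eigenvalues for some sets of random matrices.
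\emph{Math. USSR-Sb.}, 1:457--483.

\bibitem[Misiakiewicz(2022)]{Misiakiewicz2022}
Misiakiewicz, T. (2022).
Spectrum of inner-product kernel matrices in the polynomial regime and multiple
descent phenomenon in kernel ridge regression. arXiv:2204.10425.

\bibitem[Pathak et~al.(2024)]{PathakEtAl2024}
Pathak, R., Wainwright, M.~J., and Xiao, L. (2024).
Noisy recovery from random linear observations: Sharp minimax rates under
elliptical constraints. \emph{Ann. Statist.}, 52.

\bibitem[Pinsker(1980)]{Pinsker1980}
Pinsker, M.~S. (1980).
Optimal filtering of square-integrable signals in Gaussian noise.
\emph{Probl. Inf. Transm.}, 16:120--133.

\bibitem[Sollich and Halees(2002)]{SollichHalees2002}
Sollich, P. and Halees, A. (2002).
Learning curves for Gaussian process regression: Approximations and bounds.
\emph{Neural Comput.}, 14:1393--1428.

\bibitem[Wasilkowski and Wo\'zniakowski(2007)]{WasilkowskiWozniakowski2007}
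Wasilkowski, G.~W. and Wo\'zniakowski, H. (2007).
The power of standard information for multivariate approximation in the
randomized setting. \emph{Math. Comp.}, 76:965--988.

\bibitem[Weinberger(2026)]{Weinberger2026}
Weinberger, T. (2026).
Subspace uncertainty and sharp sampling thresholds on the Boolean cube.
arXiv:2610.12358.

\bibitem[Wu et~al.(2026)]{WuEtAl2026}
Wu, D., Chen, L., Misiakiewicz, T., and Mondelli, M. (2026).
When do data mixtures improve scaling laws? Insights from high-dimensional
regression. arXiv:2609.38011.

\end{thebibliography}

\clearpage
\appendix

\section*{Supplementary Material}

The results are proved in the order in which they were stated.

\section{Gaussian reduction}

\subsection{Proof of Proposition~\ref{prop:gaussian}}

\emph{Upper bound.}
Every admissible noise law has variance at most $\sigma^2$. The risk of
$\widehat f_\tau$ at $f\in W_m$ is therefore at most
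\[
  \inner f{\E[(I-A_\tau\X)^*(I-A_\tau\X)]f}+\sigma^2\,\E\tr(A_\tau A_\tau^*),
\]
with equality for $N(0,\sigma^2)$ noise. The operator in the first term commutes
with permutations of $[d]$. Hence the display equals $\lambda(\tau,\tau')$,
where $\tau'_r=\norm{P_rf}^2$ and $\lambda$ is continuous and affine in its
second argument. Averaging over the Gaussian prior with parameter $\tau'$, and
using the optimality of the posterior mean, we obtain
\[
  e_n(\tau')=\lambda(\tau',\tau')=\min_\tau\lambda(\tau,\tau').
\]
Thus $e_n$ is continuous and concave. For $\tau'\in\Theta$ and $0<h<1$, put
$\tau^h=(1-h)\tau^\star+h\tau'$. Then
\[
  L_n\ge\lambda(\tau^h,\tau^h)
  =(1-h)\lambda(\tau^h,\tau^\star)+h\lambda(\tau^h,\tau')
  \ge(1-h)L_n+h\lambda(\tau^h,\tau').
\]
So $\lambda(\tau^h,\tau')\le L_n$, and $h\to0$ gives
$\lambda(\tau^\star,\tau')\le L_n$.

\emph{Lower bound.}
We use the van Trees argument \citep{GillLevit1995}. Fix $\tau\in\Theta$ and
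work on the sum of the levels with $\tau_r>0$. Let the components $P_rf$ be
independent, with densities on $V_r$ proportional to
\[
  (1-\norm g^2/\tau_r)_+^{\,b_r},
  \qquad b_r=1+\sqrt{(\mu_r+2)/2}.
\]
This prior is continuously differentiable and supported in the class
\eqref{eq:class}. The variable $U=\norm{P_rf}^2/\tau_r$ has the beta law with
parameters $(\mu_r/2,b_r+1)$. By rotation invariance, the Fisher information
$\mathcal J$ of the prior acts on $V_r$ as the scalar
\[
  \frac{4b_r^2}{\mu_r\tau_r}\,\E\frac U{(1-U)^2}
  =\frac{(\mu_r+2b_r)b_r}{(b_r-1)\tau_r}
  =\frac{(\sqrt{\mu_r+2}+\sqrt2)^2}{\tau_r}.
\]
We have $\mu_1=d-1\ge d/2$, and $\mu_r\ge\binom d2/(d-1)=d/2$ for
$2\le r\le m$. Hence $\mathcal J\preceq c_d^{-1}\Sigma_\tau^{-1}$, where
$c_d=d/(\sqrt{d+4}+2)^2<1$.

Take Gaussian noise and condition on the design. After projection onto the
convex support of the prior, we may assume that $\widehat f$ is bounded. Let
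$\xi$ be the gradient in $f$ of the logarithm of the joint density of
$(f,\mathbf Y)$. Integration by parts gives $\E[(\widehat f-f)\otimes\xi]=I$,
and $\E[\xi\otimes\xi]=\mathcal I:=\mathcal J+\X^*\X/\sigma^2$. Expanding
$\E\norm{\widehat f-f-\mathcal I^{-1}\xi}^2\ge0$ yields
\[
  \E\norm{\widehat f-f}^2\ge\tr\mathcal I^{-1}
  \ge c_d\tr(\Sigma_\tau^{-1}+\X^*\X/\sigma^2)^{-1}
  =c_d\tr G_n(\tau).
\]
It remains to average over the design and maximize over $\tau$.

\section{Nonasymptotic proofs}

\subsection{Proof of Proposition~\ref{prop:decay}}

Fix $\tau\in\Theta$ and omit it from the notation. With $x=x(S_{j+1})$,
Gaussian conditioning gives
\begin{equation}\label{eq:update}
  G_{j+1}=G_j-\frac{G_jx\otimes G_jx}{\sigma^2+\inner x{G_jx}}.
\end{equation}
Let $P$ be a sum of some of $P_1,\ldots,P_m$, of rank $p$. By
\eqref{eq:leverage}, $\norm{Px}^2=p$. We apply the Cauchy--Schwarz inequality
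first in $W_m$ and then to the expectation. Since $x$ is independent of $G_j$,
\begin{equation}\label{eq:drift}
  \E\tr(PG_j)-\E\tr(PG_{j+1})
  \ge\frac1p\,\E\frac{\inner{Px}{G_jx}^2}{\sigma^2+\inner x{G_jx}}
  \ge\frac{\{\E\tr(PG_j)\}^2}{p(\sigma^2+e_j)}.
\end{equation}

Suppose that $e_n>y$, so that $y<e_j\le B$ for all $j\le n$. Take
$P=P_1+\cdots+P_J$. Because $G_j\preceq\Sigma_\tau$, we have
$\E\tr(PG_j)\ge e_j-a_{J+1}$. The left side of \eqref{eq:drift} is at most
$e_j-e_{j+1}$. The function $\Phi(z)=\sigma^2/z-\log z$ is convex, so
\[
  \Phi(e_{j+1})-\Phi(e_j)
  \ge\frac{\sigma^2+e_j}{e_j^2}\,(e_j-e_{j+1})
  \ge\frac1{p_J}\Bigl(1-\frac{a_{J+1}}y\Bigr)^2.
\]
Summing over $j<n$ and using $\Phi(e_n)-\Phi(e_0)<\sigma^2/y+\log(B/y)$
contradicts the assumption on $n$.

\subsection{Proof of Proposition~\ref{prop:completion}}

Let $F(z)$ be the ratio in \eqref{eq:Psi}. Use the orthonormal basis
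$(\sqrt N\one_{\{S\}})_S$ of $L^2(\Sdk)$. Under the prior $N(0,aI/p_m)$, the
posterior precision is the compression of $\operatorname{diag}(1/z_S)$ to
$W_m=\one^\perp$. Its inverse is
$\operatorname{diag}(z)-zz^\top/\sum_Sz_S$, whose trace is $F(z)$. Hence
$\Psi_n(a)$ is the Bayes risk of this prior. This description also shows that
$F$ is nondecreasing in each coordinate. Since $F$ is homogeneous of degree
one, $z_S$ increases with $a$, and $z_S/a$ does not, the two monotonicity
claims follow.

The vector $\tau_r=a_m\mu_r/p_m$ belongs to $\Theta$, which proves the lower
bound in \eqref{eq:restart}. For the upper bound, put $a=L_{n_0}$ and consider
the posterior mean for the isotropic prior, based on $n-n_0$ observations. This
rule is equivariant under all permutations of the $N$ subsets. A matrix that
commutes with all these permutations is scalar on $\one^\perp$. The risk of the
rule at $g\in W_m$, under Gaussian noise, is therefore $b_0+b_1\norm g^2$, where
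$b_1\ge0$ and $b_0+b_1a=\Psi_{n-n_0}(a)$.

Now fix $\tau\in\Theta$, and let $\widetilde f$ be the posterior mean for
$\tau$ based on the first $n_0$ observations. Apply the isotropic rule to the
responses $Y_j-\widetilde f(S_j)$, $j>n_0$, and add the result to
$\widetilde f$. The residual $f-\widetilde f\in W_m$ is independent of the
later design points and errors. Therefore
\[
  e_n(\tau)\le b_0+b_1e_{n_0}(\tau)\le\Psi_{n-n_0}(a).
\]

To prove \eqref{eq:Psi-bound}, note that $z_S\le a/p_m$, with equality on the
$M_n$ unobserved subsets. Monotonicity of $F$ gives
$a(M_n-1)_+/p_m\le F(z)\le a$. Separating the pairs of unobserved subsets from
the other pairs gives
\begin{equation}\label{eq:pathwise}
  F(z)\le\frac{a(M_n-1)_+}{p_m}+\Xi,
  \qquad
  \Xi=\frac{2\sigma^2}N\sum_{S:\,C_n(S)>0}\frac1{C_n(S)}.
\end{equation}
For $C\sim\operatorname{Bin}(n,1/N)$, we have
$\E[\one_{\{C>0\}}/C]\le2\E[1/(C+1)]\le2N/(n+1)\le4p_m/n$. Hence
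$\E\Xi\le8v_m$, and \eqref{eq:Psi-bound} follows from \eqref{eq:rho}.

Finally, one more observation decreases the denominator of $F$ and leaves each
term of the numerator unchanged with probability $1-2/N$. Thus
$\Psi_{j+1}\ge(1-2/N)\Psi_j$. Also, let $G\preceq aI/p_m$ be the posterior
covariance after $j$ observations. By \eqref{eq:update}, the conditional mean
of the decrease in its trace is at most
$\tr(G^2)/\sigma^2\le a\tr(G)/(\sigma^2p_m)$. This proves \eqref{eq:Psi-step}.

\subsection{Proof of Lemma~\ref{lem:integer}}

If $r=0$, then $\tr G_n\le B=a_1$. Let $r\ge1$. A function
$g=\sum_{|T|=r}c_Th_T$ lies in $W_r$ exactly when $\sum_Tc_T=0$. Since $\X_r$
is injective, the matrix formed by the rows $(h_T(S_j))_T$, $j\le n$, and one
row of ones has full column rank. Choose a nonsingular square submatrix, and
let $\mathcal N$ be the set of observations whose rows it contains.

This submatrix has order $\binom dr\le Q$ and entries in $\{0,1\}$. Its
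singular values are at most $Q$, and their product is at least one. The
smallest is therefore at least $Q^{1-Q}$. For $g\in W_r$ it follows that
\[
  \norm g^2\le Q\sum_Tc_T^2\le Q^{2Q-1}\sum_{j\in\mathcal N}g(S_j)^2.
\]
Write $f=g+h$ with $g\in W_r$ and $h\perp W_r$. Let $\widehat g$ be the
least-squares fit in $W_r$ to the observations in $\mathcal N$. Then
\[
  \norm{\widehat g-f}^2
  \le\norm h^2+Q^{2Q-1}\sum_{j\in\mathcal N}\{h(S_j)+\varepsilon_j\}^2.
\]
Under the Gaussian prior, \eqref{eq:leverage} gives
$\E h(S)^2=\E\norm h^2=\tau_{>r}\le a_{r+1}$ for every fixed $S$. Given the
design, the Bayes risk of $\widehat g$ is thus at most
$a_{r+1}+Q^{2Q}(a_{r+1}+\sigma^2)$. That of the posterior mean is no larger.

\subsection{Proof of Theorem~\ref{thm:free}}

Put $\fT=\fR+\fD$ and $\fT_0=\min(\fT,\fS)$. If $p_m\ge2n$, then
\eqref{eq:rho} gives $\rho_{D_0,n}\ge1/2$ and $\rho_{m,n}\ge1/2$. Otherwise
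$D_0=m$. In both cases $\fS\le2\fT$, so both lower bounds follow from
\eqref{eq:biau}. For the upper bounds, we bound $L_n$ in two regimes.

\begin{itemize}
\item[(I)] $p_m\ge2n$ or $v_m\ge a_m$. Then $a_{D_0}\le2\fT_0$. Put $n_0=n$.
\item[(II)] $p_m<2n$ and $v_m<a_m$. Then $D_0=m$, $\fR=v_m$, and
$\fT_0=v_m+a_m\rho_{m,n}$. Put $n_0=\lfloor N/2\rfloor\le n$.
\end{itemize}

In (I) we have $L_n\le B$, and in (II) we have
$L_n\le\Psi_n(B)\le B\rho_{m,n}+8v_m$. By \eqref{eq:ratio}, in both regimes,
\begin{equation}\label{eq:crude}
  L_n\le8D_0^{\,s}\,\fT_0.
\end{equation}
This settles the case $D_0\le30$. Assume that $D_0>30$, and put
\[
  J=\lfloor(D_0-1)/30\rfloor,\qquad Q=\binom dJ.
\]
Then $1\le J<m$, $Q\ge d\ge62$, and $a_{J+1}\le30^sa_{D_0}$. Let
$z=d/(30J)\ge2$. Since $(30e)^4\le2^{26}$,
\[
  Q^4\le(30ez)^{4J}\le z^{30J}\le\binom d{30J}\le\binom d{D_0-1}\le3n_0.
\]
The last inequality uses $p_{D_0-1}<2n$ in (I) and $N\le2n_0+1$ in (II). As
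$Q^2\ge24\log^2Q$, we obtain
\begin{equation}\label{eq:room}
  n_0\ge8(Q\log Q)^2.
\end{equation}

\emph{Case 1: $n_0\ge8sQ\log Q$.}
For $r\le J$ we have $\log(B/a_{r+1})\le s\log d\le s\log Q$.
Proposition~\ref{prop:decay} therefore gives
\begin{equation}\label{eq:pilot}
  L_{n_0}\le\max\{2a_{r+1},\ 8\sigma^2p_r/n_0\},\qquad0\le r\le J,
\end{equation}
the case $r=0$ being trivial.

In (I), take the largest $r\in\{1,\ldots,J\}$ with $v_r\le a_r$, or $r=0$ if
there is none. Then $v_r\le\fR$, and $a_{r+1}\le\fR$ unless $r=J$. Hence
$L_n\le\max\{2a_{J+1},8\fR\}\le8\cdot30^s\fT_0$.

In (II), \eqref{eq:pilot} with $r=J$ and \eqref{eq:room} give
$L_{n_0}\le y:=2\cdot30^sa_m+\sigma^2$. By Proposition~\ref{prop:completion}
and \eqref{eq:rho-noise},
\[
  L_n\le\Psi_{n-n_0}(y)\le(1-2/N)^{-N/2}\Psi_n(y)
  \le4(y\rho_{m,n}+8v_m)\le36\cdot30^s\fT_0.
\]
Both upper bounds of the theorem hold in this case.

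\emph{Case 2: $n_0<8sQ\log Q$.}
By \eqref{eq:room}, $250<Q\log Q<s$, and hence $n_0<8s^2$. Since
$D_0\le d\le Q\le s$, inequality \eqref{eq:crude} gives $L_n\le8s^s\fS$. It
remains to prove \eqref{eq:free}.

If the level $r$ in Lemma~\ref{lem:integer} is less than $J$, then $\X_{r+1}$
has a nontrivial kernel. The lemma thus yields, for every design and every
$\tau\in\Theta$,
\begin{equation}\label{eq:large-s}
  \tr G_n(\tau)\le2e^{2s}
  \Bigl(a_{J+1}+\sigma^2+\sum_{j=1}^Ja_j\dim\ker\X_j\Bigr).
\end{equation}
The sum has expectation at most $JQ\fD\le s^2\fD$.

In (I), if $v_1\ge B$, then $L_n\le B=\fR$. Otherwise
$\sigma^2\le nv_1\le8s^2\fR$, and \eqref{eq:large-s} gives
$L_n\le2e^{2s}(2\cdot30^s+8s^2)\fT$.

In (II), we use \eqref{eq:large-s} only on the event $\{M_n\ge2\}$, whose
probability is at most $p_m\rho_{m,n}\le16s^2\rho_{m,n}$. On its complement,
choose $a$ with $\Sigma_\tau\preceq aI/p_m$. The posterior covariance is
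monotone in the prior covariance, so \eqref{eq:pathwise} gives
$\tr G_n(\tau)\le\Xi$. Using \eqref{eq:rho-noise},
\begin{align*}
  L_n&\le8v_m+2e^{2s}\{16s^2\rho_{m,n}(a_{J+1}+\sigma^2)+s^2\fD\}\\
  &\le8\fR+2s^2e^{2s}(17\cdot30^s\fD+16\fR).
\end{align*}
In both regimes $L_n\le36s^2(30e^2)^s\fT$. Since $30e^2<222$ and $s>250$, this
is at most $36\cdot250^s\fT$.

\section{Exact-risk proofs}

We use two stability properties of $\df$. We have
$\df(A,\Gamma)=\sum_i\lambda_i/(1+\lambda_i)\le n$, where the $\lambda_i$ are
the eigenvalues of the quadratic form $A$ relative to the form $\Gamma$ on
$\R^n$. The min--max principle gives the following.
\begin{itemize}
\item[(S1)] Restricting both forms to a subspace of codimension $j$ changes
$\df$ by at most $j$.
\item[(S2)] Replacing one form by another that lies within a factor
$\theta\ge1$ of it changes $\df$ by a factor of at most $\theta$.
\end{itemize}

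\subsection{Proof of Lemma~\ref{lem:psi}}\label{proof:psi}

Consider a rooted tree with two types of vertices. Each coefficient vertex,
including the root, has an independent Poisson$(q\alpha)$ number of observation
children. Each observation vertex has $q-1$ coefficient children. Generations
count coefficient vertices only, the root being generation zero. Let $Z_h^-$
and $Z_h^+$ be the root values obtained by running the recursion
\eqref{eq:rde} from the constant values $0$ and $u$ at generation $h$.

The recursion is monotone, so $Z_h^-$ increases with $h$, $Z_h^+$ decreases,
and $Z_h^-\le Z_h^+$. We claim that
\begin{equation}\label{eq:contraction}
  Z_h^+\le(1+\delta_h)Z_h^-,
  \qquad
  \delta_h=\frac uw\Bigl(\frac u{u+w}\Bigr)^{h-1}.
\end{equation}
It suffices to bound the ratio of the denominators $qw+\sum_jZ_{ij}^\pm$ by
$1+\delta_h$. For $h=1$ this ratio is at most $1+u/w$. If
$Z_{ij}^+\le(1+\delta_h)Z_{ij}^-$, it is at most $1+\delta_hu/(u+w)$, because
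$\sum_jZ_{ij}^-\le qu$. This proves \eqref{eq:contraction} by induction.

The common limit of $Z_h^\pm$ solves \eqref{eq:rde}. Any solution lies
stochastically between $Z_h^-$ and $Z_h^+$, so it is unique. Monotonicity and
homogeneity in $(u,w)$ pass from $Z_h^-$ to the limit. They imply that changing
$u$ and $w$ by factors of at most $\theta$ changes $\psi$ by a factor of at
most $\theta$. We may therefore keep $u,w$ fixed when proving continuity.

For fixed $q$, the means $\E Z_h^-$ are continuous in $\alpha$ and converge
uniformly, by \eqref{eq:contraction}. Now let $q\to\infty$ and
$\alpha\to\alpha_0$, and write $\psi=\E Z$. The sum over $i$ in \eqref{eq:rde}
has variance at most $\alpha/(qw^2)$. By Chebyshev's inequality, its mean is
\[
  \alpha\,\E\Bigl(w+\frac1q\sum_{j=1}^{q-1}Z_{1j}\Bigr)^{-1}
  =\frac\alpha{w+\psi}+o(1).
\]
Every limit point of $\psi$ thus solves \eqref{eq:mp} with $\alpha=\alpha_0$.
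This proves convergence to $\psi_{\infty,\alpha_0}$, which inherits
monotonicity and homogeneity and is continuous by its formula.

\subsection{Proof of Lemma~\ref{lem:quadratic}}

Assume that $\norm A_{\mathrm{op}}=1$. Put $y(S)=x_r(S)/\sqrt{\mu_r}$, a unit
vector, and
\[
  \delta=\frac{d\gamma_r}{k(d-k)}\le\frac{2\gamma_r}m.
\]
Fix $S$, and let $\Delta_{ij}=y(S^{i\to j})-y(S)$. The coordinates of $y$ are
functions in $V_r$, so \eqref{eq:exchange} gives
$\sum_{i,j}\Delta_{ij}=-d\gamma_ry(S)$. The numbers $\inner{y(S)}{\Delta_{ij}}$
are all equal, hence equal to $-\delta$. Thus $\norm{\Delta_{ij}}^2=2\delta$.

Consider the Gram matrix of the $\Delta_{ij}$. If $(i,j)$ and $(i',j')$ agree
in exactly one coordinate, the sets $S$, $S^{i\to j}$, and $S^{i'\to j'}$ are
pairwise adjacent, and the entry is $\delta$. If they agree in neither, the
entry is a constant $b$ with $|b|\le2\delta$. The Gram matrix is therefore
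\[
  b\one\one^\top+(\delta-b)\mathbf A+(2\delta-b)I,
\]
where $\mathbf A$ is the adjacency matrix of a regular graph of degree $d-2$.
On $\one^\perp$, its norm is at most $3\delta(d-2)+4\delta\le3d\delta$. Its
eigenvalue on $\one$ is
$\norm{\sum\Delta_{ij}}^2/\{k(d-k)\}=d\gamma_r\delta$. Its norm is thus at most
$3d\gamma_r\delta$.

For $g(S)=\inner{y(S)}{Ay(S)}$, we have
$g(S^{i\to j})-g(S)=2\inner{Ay(S)}{\Delta_{ij}}+\inner{\Delta_{ij}}{A\Delta_{ij}}$.
Consequently
\[
  \sum_{i,j}\{g(S^{i\to j})-g(S)\}^2
  \le24d\gamma_r\delta+8k(d-k)\delta^2=32d\gamma_r\delta.
\]
By \eqref{eq:exchange}, $\Var g(S)\le16\gamma_r\delta\le32\gamma_r^2/m$.

\subsection{Proof of Proposition~\ref{prop:level}}

Write $\mu=\mu_D$ and $Q=\binom dD$, so that $\mu\sim p_D\sim Q$.

\emph{The case $q=\infty$.}
Here $m\to\infty$. On $V_D$, let
\[
  G=\Bigl(\frac\mu uI+\frac1w\sum_{j=1}^nx_D(S_j)\otimes x_D(S_j)\Bigr)^{-1}.
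\]
The quantity in the proposition is $z=\E\tr G$. Let $G^{(j)}$ be the same
operator with the $j$th term removed, and put
$y_j=\inner{x_D(S_j)}{G^{(j)}x_D(S_j)}$. Taking the trace of $GG^{-1}=I$ and
applying the Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
  1=\frac zu+\frac n\mu\,\E\frac{y_1}{w+y_1}.
\end{equation}
Since $\norm{G^{(1)}}_{\mathrm{op}}\le u/\mu$, Lemma~\ref{lem:quadratic},
applied conditionally on $G^{(1)}$, shows that $y_1-\tr G^{(1)}\to0$ in $L^2$.
The difference $G^{(j)}-G$ has rank one and lies between $0$ and $uI/\mu$, so
its trace is at most $u/\mu$. The Efron--Stein inequality then gives
$\Var(\tr G)\le nu^2/\mu^2\to0$. Hence $y_1-z\to0$ in $L^2$. By
\eqref{eq:loo}, every limit point of $z$ solves \eqref{eq:mp}.

\emph{The case $q<\infty$.}
Now $m$ is eventually constant, and by complementation we may assume that
$k=m$. We first replace $\kappa_D$ by the inclusion kernel
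\[
  \kappa'(S,S')=\frac1q\sum_{|T|=D}h_T(S)h_T(S')\in[0,1].
\]
This kernel is invariant and positive semidefinite, its range lies in
$V_0\oplus\cdots\oplus V_D$, and its diagonal is one. Thus
$\kappa'=\sum_{r=0}^D\omega_r\kappa_r$, with $\omega_r\ge0$ and
$\sum_r\omega_r=1$. By \eqref{eq:kernel},
\[
  \sum_{r=0}^D\frac{\omega_r^2}{\mu_r}
  =\E\kappa'(S,S')^2\le\E\kappa'(S,S')=\frac qQ.
\]
So $\omega_r\to0$ for $r<D$, and $\omega_D\to1$. The matrix
$\K'=(\kappa'(S_i,S_j))$ differs from $\omega_D\K_D$ by a matrix of rank at
most $\binom d{D-1}=o(n)$. By (S1) and (S2), it suffices to find the limit of
\begin{equation}\label{eq:incidence}
  u-\frac uQ\,\E\df(u\K',wI)
  =\frac1Q\,\E\tr\Bigl(\frac1uI+\frac{\mathbf Z^\top\mathbf Z}{qw}\Bigr)^{-1},
  \qquad\mathbf Z=(h_T(S_j))_{j,T}.
\end{equation}
Let $\theta_T$, $|T|=D$, be independent $N(0,u)$ coefficients, and suppose that
each sum $\sum_{T\subseteq S_j}\theta_T$ is observed with independent
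$N(0,qw)$ noise. By symmetry, \eqref{eq:incidence} is the expected posterior
variance of one fixed coefficient $\theta_{T_0}$.

Join $T$ to observation $j$ when $T\subseteq S_j$, and explore this bipartite
graph breadth first from $T_0$. Examining a set $T$ means revealing all the
undiscovered observations that contain it. Suppose that a bounded number of
vertices has been discovered. Let $\mathcal F$ be the set of items seen so far,
and let $T\subseteq\mathcal F$ be the next set to be examined. The undiscovered
observations are conditionally independent, each uniform among the $k$-sets
that contain no previously examined set. These sets make up a fraction
$1-o(1)$ of $\Sdk$, and they include every $S$ with $S\cap\mathcal F=T$. For a
uniform $S$,
\[
  \P(S\cap\mathcal F=T)=(1+o(1))\,\frac qQ,
  \qquad
  \P(S\cap\mathcal F\supsetneq T)=O(d^{-D-1}).
\]
The number of new observations therefore converges in total variation to the
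Poisson law with mean $q\alpha$. With probability $1-o(1)$, each of them meets
$\mathcal F$ exactly in $T$, and their parts outside $\mathcal F$ are pairwise
disjoint. Each then brings $q-1$ further $D$-sets. These contain an item
outside $\mathcal F$, so they are new and distinct. It follows that, for fixed
$h$, the exploration down to generation $h$ can be coupled with the tree of
Section~\ref{proof:psi} so that the two agree with probability $1-o(1)$.

Suppose that they agree. Discarding the observations outside the tree can only
increase the posterior variance of $\theta_{T_0}$, and it gives the value
$Z_h^+$. Indeed, an observation whose children have variances $Z_{ij}$, given
their own subtrees, adds $(qw+\sum_jZ_{ij})^{-1}$ to the precision of its
parent. Revealing all coefficients outside generations $0,\ldots,h-1$ can only
decrease the variance, and it gives $Z_h^-$. The variance is always at most
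$u$. All limit points of \eqref{eq:incidence} thus lie between $\E Z_h^-$ and
$\E Z_h^+$. Letting $h\to\infty$ completes the proof.

\subsection{Proof of Theorem~\ref{thm:exact}}

By scaling, assume that $B=1$. By Proposition~\ref{prop:gaussian}, it suffices
to prove that $L_n/\fM\to1$ along every sequence of parameters with
$d\to\infty$. We may pass to subsequences, and so assume that one of the
following holds: $D=m$; $D<m$ and $D\to\infty$; or $D<m$ and $D$ is constant.

\emph{Step 1: Bounds for a block of levels.}
Let $\tau\in\Theta$, let $P$ be a sum of some of the $P_r$, of rank $p$, and
suppose that $u=\tr(P\Sigma_\tau)>0$. By \eqref{eq:drift}, the reciprocal of
$\E\tr(PG_j)$ increases by at least $1/\{p(\sigma^2+1)\}$ at each step. Hence
\begin{equation}\label{eq:block-upper}
  \E\tr(PG_n)\le\Bigl(\frac1u+\frac n{p(\sigma^2+1)}\Bigr)^{-1}.
\end{equation}
Suppose in addition that $P\Sigma_\tau=uP/p$. Revealing $(I-P)f$ shows that
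\[
  \tr(PG_n)\ge u-\frac up\sum_i\frac{u\lambda_i}{\sigma^2+u\lambda_i},
\]
where the $\lambda_i$ are the nonzero eigenvalues of $\X P\X^*/p$. They sum to
$n$, and there are at most $\min(n,p)$ of them. Jensen's inequality, applied
with $n$ terms and with $p$ terms, gives
\begin{equation}\label{eq:block-lower}
  \tr(PG_n)\ge\max\left\{u\Bigl(1-\frac n{p(1+\sigma^2/u)}\Bigr),\
  \Bigl(\frac1u+\frac n{p\sigma^2}\Bigr)^{-1}\right\}.
\end{equation}

\emph{Step 2: Reaching a level before its threshold.}
Fix $\eta>0$. We claim that, for all $d$ larger than a function of $(s,\eta)$,
all $1\le r\le m$, and all integers $n_0$,
\begin{equation}\label{eq:plateau}
  n_0\ge\ell_rd^{-2/3}\quad\Longrightarrow\quad L_{n_0}\le(1+\eta)a_r.
\end{equation}
This is trivial for $r=1$. For $2\le r\le d^{1/5}$, take $J=r-1$, so that
$p_J/p_r\le r/(d-r+1)\le2d^{-4/5}$. For $r>d^{1/5}$, take $J=r-h$ with
$h=1+\lceil\sqrt{2r\log d}\,\rceil$. Then $h/r\to0$ uniformly, and since
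$r\le d/2$,
\[
  \frac{p_r}{p_J}\ge\prod_{i=J+1}^r\frac{d-i+1}i
  \ge\prod_{i=J+1}^r\frac ri
  \ge\exp\Bigl(\frac{h(h-1)}{2r}\Bigr)\ge d.
\]
In both cases, for large $d$, we have $p_J\le2d^{-4/5}p_r$ and, by
\eqref{eq:ratio}, $a_{J+1}\le(1+\eta/2)a_r$. The sample size required by
Proposition~\ref{prop:decay} for $y=(1+\eta)a_r$ is at most
\[
  C_\eta\,d^{-4/5}p_r\Bigl(\frac{\sigma^2}{a_r}+s\log d\Bigr)\le\ell_rd^{-2/3}
\]
for large $d$. This proves \eqref{eq:plateau}.

\emph{Step 3: The case $D=m$.}
By \eqref{eq:restart}, $L_n\ge\Psi_n(a_m)=\fM$. If $m=1$, the choice $n_0=0$
gives equality. If $m\ge2$, then $\ell_m\le n\sqrt d$, so
$n_0=\lceil\ell_md^{-2/3}\rceil$ is at most $n$. Also $n_0/\ell_m\to0$, because
$\ell_m\ge d-1$. For $a=a_m$, the minimum in \eqref{eq:Psi-step} is at most
$3/\ell_m$. By \eqref{eq:plateau} and Proposition~\ref{prop:completion},
\[
  L_n\le(1+\eta)\Psi_{n-n_0}(a_m)
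  \le(1+\eta)(1-3/\ell_m)^{-n_0}\Psi_n(a_m)
  =(1+\eta+o(1))\,\fM.
\]
Since $\eta$ is arbitrary, $L_n/\fM\to1$.

\emph{Step 4: The case $D<m$ and $D\to\infty$.}
We have $\ell_D\le n\sqrt d<\ell_{D+1}$. By \eqref{eq:plateau},
$L_n\le(1+o(1))a_D$. The isotropic prior of mass $a_{D+1}$ on $W_{D+1}$ has its
parameter in $\Theta$, so \eqref{eq:block-lower} gives
$L_n\ge(1-d^{-1/2})a_{D+1}$. Since $0\le\psi_{q,\alpha}(u,w)\le u$, we also
have $a_{D+1}\le\fM\le a_D$. Finally, $a_D/a_{D+1}\to1$ by \eqref{eq:ratio}.

\emph{Step 5: The noncritical levels when $D<m$ is constant.}
From now on, constants may depend on $D$. Note that
$\fM\ge a_{D+1}\ge(D+1)^{-s}$, so additive errors $o(1)$ suffice. Write
$e_{n,r}=\E\tr\{P_rG_n(\tau)\}$.

We have $\mu_{D+1}\sim p_{D+1}$, and $\mu_r\ge\binom d{D+2}/d$ for
$D+2\le r\le m$. Thus
\begin{equation}\label{eq:high-dim}
  \min_{r>D}\mu_r\ge c_Dp_{D+1}
\end{equation}
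for some $c_D>0$. For $r>D$, we apply \eqref{eq:block-lower} with
$u=\tau_r\le a_{D+1}$ and use $\ell_{D+1}>n\sqrt d$. This gives
$e_{n,r}=\tau_r\{1-O(d^{-1/2})\}$, uniformly in $r$. If $D\ge2$, then
$\ell_D\le n\sqrt d$, and \eqref{eq:block-upper} gives
\[
  \sum_{r<D}e_{n,r}\le\frac{p_{D-1}(\sigma^2+1)}n
  \le\frac{p_{D-1}}{p_D}\,\frac{\ell_D}n=O(d^{-1/2}).
\]
Therefore $e_n(\tau)=\tau_{>D}+e_{n,D}+o(1)$, uniformly on $\Theta$.

\emph{Step 6: The critical level.}
Fix $\delta\in(0,1)$. We show that, along any sequence $\tau\in\Theta$ with
$\tau_{>D}\ge\delta a_{D+1}$,
\begin{equation}\label{eq:critical}
  e_{n,D}=\psi_{q,\alpha}(u,w)+o(1),
  \qquad u=\tau_D,\quad w=\sigma^2+\tau_{>D}.
\end{equation}
Passing to a subsequence, assume that $q$, $\alpha$, $u$, and $w$ have limits,
possibly infinite. The limit of $w$ is positive. If $u\to0$, both sides of
\eqref{eq:critical} tend to zero, so assume that $u$ has a positive limit.

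Jensen's inequality and \eqref{eq:rde} give
\begin{equation}\label{eq:psi-sandwich}
  \Bigl(\frac1u+\frac\alpha w\Bigr)^{-1}
  \le\psi_{q,\alpha}(u,w)
  \le\E\Bigl(\frac1u+\frac{H/q}{w+u}\Bigr)^{-1}.
\end{equation}
Compare this with \eqref{eq:block-upper} and \eqref{eq:block-lower} for
$P=P_D$, noting that $n/\mu_D\sim\alpha$ and $\sigma^2\le w\le\sigma^2+1$.
\begin{itemize}
\item If $\alpha\to0$, or if $\alpha$ is bounded and $w\to\infty$, both sides
of \eqref{eq:critical} are $u+o(1)$.
\item If $\alpha\to\infty$, then $H/(q\alpha)\to1$ in probability. Both sides
tend to zero if $w$ is bounded, and both are $(1/u+\alpha/w)^{-1}+o(1)$ if
$w\to\infty$.
\end{itemize}

It remains to treat limits $\alpha_0,u_0,w_0\in(0,\infty)$. The formula for
$G_n$ gives
\[
  e_{n,D}=u-\frac u{\mu_D}\,\E\df(u\K_D,\Gamma),
  \qquad
  \Gamma=\sigma^2I+\sum_{r\ne D}\tau_r\K_r=wI+\Gamma_-+\Gamma_+,
\]
where $\Gamma_-=\sum_{r<D}\tau_r\K_r$ and $\Gamma_+=\sum_{r>D}\tau_r(\K_r-I)$.
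The rank of $\Gamma_-$ is at most $p_{D-1}=o(n)$. The diagonal of $\Gamma_+$
vanishes, so \eqref{eq:kernel} and \eqref{eq:high-dim} give
\[
  \E\tr(\Gamma_+^2)=n(n-1)\sum_{r>D}\frac{\tau_r^2}{\mu_r}=O(n/d).
\]
The expected number of eigenvalues of $\Gamma_+$ that exceed $d^{-1/4}$ in
absolute value is therefore $O(n/\sqrt d)$. Intersect $\ker\Gamma_-$ with the
span of the remaining eigenvectors. This subspace has expected codimension
$o(n)$, and on it the form $\Gamma$ lies between $(w-d^{-1/4})I$ and
$(w+d^{-1/4})I$. By (S1) and (S2),
\[
  \E\df(u\K_D,\Gamma)=\E\df(u_0\K_D,w_0I)+o(n).
\]
Proposition~\ref{prop:level} and the continuity in Lemma~\ref{lem:psi} now give
\eqref{eq:critical}.

\emph{Step 7: Optimization over the prior.}
Let $\phi(t)$ be the expression maximized in \eqref{eq:M}. Form $\tau$ by
multiplying $\tau^\star$ by $1-\delta$ and adding $\delta a_{D+1}$ to
coordinate $D+1$. Then $\tau\in\Theta$, and
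$e_n(\tau)\ge(1-\delta)L_n$ by concavity. With $t=\tau_D/a_D$, the constraint
defining $\Theta$ gives $\tau_{>D}\le(1-t)a_{D+1}$. By Steps~5 and~6 and the
monotonicity of $\psi$,
\[
  (1-\delta)L_n\le\phi(t)+o(1)\le\fM+o(1).
\]
Conversely, let $t^\star$ maximize $\phi$, and put $t=(1-\delta)t^\star$.
Monotonicity and homogeneity give $\phi(t)\ge(1-\delta)\fM$. Take
$\tau_D=ta_D$, $\tau_{D+1}=(1-t)a_{D+1}$, and all other coordinates zero.
Steps~5 and~6 yield
\[
  L_n\ge e_n(\tau)=\phi(t)+o(1)\ge(1-\delta)\fM+o(1).
\]
Letting $\delta\to0$ completes the proof.

\subsection{Proof of Corollary~\ref{cor:closed}}

Let $\fM_\infty$ be the first line of \eqref{eq:M} with $q=\infty$. The function
$\psi_{\infty,\alpha}$ takes values in $[0,u]$, is monotone and homogeneous,
and satisfies \eqref{eq:psi-sandwich} with $\alpha$ in place of $H/q$. If $D$
is constant and $m\to\infty$, then $\binom mD\to\infty$. Steps~4--7 above
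therefore apply unchanged, and they give $R_n^\star\sim\fM_\infty$.

To compute $\fM_\infty$, write $a=a_D$, $b=a_{D+1}=\beta^2a$, and $u=ta$. Put
\[
  w=\sigma^2+b-\beta^2u,\qquad
  z=\psi_{\infty,\alpha}(u,w),\qquad
  y(u)=(w+z)/\alpha.
\]
The quantity to be maximized is $\alpha y(u)-\sigma^2$. By \eqref{eq:mp},
$z=uy/(u+y)$ with $y=y(u)$. Hence $y(u)$ is the positive solution of
\begin{equation}\label{eq:y}
  \alpha=\frac{\sigma^2+b+g(u,y)}y,
  \qquad g(u,y)=\frac{uy}{u+y}-\beta^2u.
\end{equation}
The right side equals $w/y+u/(u+y)$ and is strictly decreasing in $y$. So
$u^\star$ maximizes $y(\cdot)$ on $[0,a]$ whenever it maximizes
$g(\cdot,y(u^\star))$ there. The concave function $g(\cdot,y)$ attains its
maximum $(1-\beta)^2y$ over $[0,\infty)$ at $u=(1-\beta)y/\beta$.

Let $\alpha_\star=(1-\beta)\{1+\sigma^2/(\beta a)\}$. If
$\alpha\ge\alpha_\star$, then
\[
  y^\star=\frac{\sigma^2+b}{\alpha-(1-\beta)^2},
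  \qquad
  u^\star=\frac{1-\beta}\beta\,y^\star\le a
\]
solve \eqref{eq:y}, and $\fM_\infty=\alpha y^\star-\sigma^2$ is the first
expression in the corollary. Suppose that $\alpha<\alpha_\star$. At $u=a$ and
$y=\beta a/(1-\beta)$, the right side of \eqref{eq:y} equals $\alpha_\star$.
Hence $y(a)>\beta a/(1-\beta)$, and $g(\cdot,y(a))$ is increasing on $[0,a]$.
Thus $u^\star=a$ and $\fM_\infty=\psi_{\infty,\alpha}(a,\sigma^2)$.

\subsection{Proof of Corollary~\ref{cor:factor}}

\emph{Upper bound.}
Let $m\to\infty$, and put $\fT=\fR+\fD$. If $D=m$, then \eqref{eq:Psi-bound}
gives $\fM\le\min\{a_m,\fD+8v_m\}\le8\fT$, and Theorem~\ref{thm:exact} applies.

Let $D<m$. Since $\ell_{D+1}>n\sqrt d$, either $p_{D+1}>n\sqrt d/2$ or
$v_{D+1}>a_{D+1}\sqrt d/2$. In the first case
$\fD\ge(1-2/\sqrt d)a_{D+1}$, and in the second $\fR\ge a_{D+1}$. Hence
$\fT':=\max(\fT,a_{D+1})\sim\fT$.

If $v_D\ge a_D$, then $\fM_\infty\le a_D\le\fT$. Otherwise
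$\sigma^2=\alpha v_D\le\alpha\fT$. The arguments of $\psi$ in \eqref{eq:M} then
satisfy $u\le a_D\le2^s\fT'$ and $w\le(1+\alpha)\fT'$. Let
$z=\psi_{\infty,\alpha}(u,w)$. For $\alpha\ge2$, the quadratic equation in
\eqref{eq:mp} gives $z\le w/(\alpha-1)\le3\fT'$. For $\alpha<2$, the same
equation and \eqref{eq:rho} give
\[
  z\le(1-\alpha)_+u+\sqrt{uw}\le\fD+\sqrt3\,2^{s/2}\fT'.
\]
In all cases $\fM_\infty\le4\cdot2^{s/2}\fT'$. Thus
$\Lambda(s)\le8\cdot2^{s/2}$.

\emph{Lower bound.}
Take $k=\lfloor d/2\rfloor$, $n=d-1$, $B=1$, and $\sigma^2=4^{-d}$. For large
$d$, we have $D=1$ and $\alpha=1$, and $\beta\to\beta_0=2^{-s/2}$.
Corollary~\ref{cor:closed} gives $R_n^\star\to\beta_0/(2-\beta_0)$.

On the other hand, $\fR\le v_m\to0$. Since
$\df(\K_1,wI)\le\operatorname{rank}\X_1$, Proposition~\ref{prop:level} gives
\[
  \limsup_{d\to\infty}\rho_{1,n}\le\psi_{\infty,1}(1,w)\le\sqrt w
\]
for every $w>0$. So $\rho_{1,n}\to0$, and
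$\fD\le\max(\rho_{1,n},a_2)\to\beta_0^2$. Therefore
\[
  \Lambda(s)\ge\frac1{\beta_0(2-\beta_0)}\ge\frac12\,2^{s/2}.
\]

\end{document}
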